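# Diffusion Processes Escape from Implicit Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

An Implicit Manifold-valued Diffusion (IMD) moves through the ambient space with coefficients read from a graph Laplacian at the nearest data points. The graph weights a sample according to its degree, whereas a diffusion on the manifold weights it by the measure of its Voronoi cell. These weights disagree however large the sample is. We ask how an IMD reconciles them, and show that it does so by leaving the manifold. If the $N$ data points are affinely independent, the IMD stays near the manifold on every fixed time interval, yet spends a fraction $O(1/\log N)$ of a long run within half the reach. This includes noiseless data and arbitrarily small step sizes. In fixed ambient dimension, one extra coordinate containing noise of size $\delta$ already causes escape. We obtain the exact asymptotics: the IMD settles on a randomly translated copy of the $d$-dimensional manifold, at distance of order $N^{-1/2-2/d}/\delta$. Smaller noise therefore gives larger error, and $\delta=N^{-1/2-2/d}$ is a sharp threshold for escape.

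## 1 Introduction

Diffusion processes are used both to model trajectories and to sample invariant laws. When the state space is a manifold $\mathcal M$ known only through samples, Kawasaki-Borruat, Grotehans, Vandergheynst and Gosztolai [15] propose IMDs for both purposes. They compute the first two moments of a graph random walk at each sample, extend them by nearest neighbours, and simulate the resulting ambient SDE. Their theory lets $N\to\infty$ on a fixed time interval. Their application to manifold exploration fixes the data and runs the process for a long time.

In that second limit the construction suggests two different equilibria. The graph walk visits neighbouring samples almost equally often. A diffusion on $\mathcal M$ consults each sample in proportion to the measure of its Voronoi cell, and these measures have relative fluctuations of order one. This leads to our question:

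> *How does an IMD reconcile the stationary weights of its graph with the sizes of its Voronoi cells?*

The discrepancy averages out against any fixed smooth function, so finite-time consistency does not detect it. It nevertheless produces a persistent drift in directions where the data are thin. The process travels in those directions until it sees a different tessellation.

Section 3 recalls the construction. Sections 4 and 5 state the results, and the appendices contain the proofs. Our contributions are the following.

- We identify a balance law satisfied by every invariant law of an IMD.
- We prove that an IMD on affinely independent data spends almost all of a long run at a macroscopic distance from $\mathcal M$. The limits $N\to\infty$ and $t\to\infty$ do not commute.
- For noise in a fixed number of extra coordinates, we find the escape trajectory, its time scale and its limiting distribution, with explicit constants.

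## 2 Related works

**Graph Laplacians.** Consistency is known pointwise [7; 19], spectrally [12] and for semigroups [6]. Spectral stability on noisy point clouds is studied in [1]. These results concern operators on the point cloud, whose walks cannot leave the data. The escape proved here occurs even when the noise leaves the Laplacian matrix unchanged.

**Ambient simulation.** Armstrong and King [3] bound the off-manifold error of schemes with known coefficients on fixed time intervals. The guarantees in [15] also have a fixed horizon, and our results do not contradict them. Roberts, Rosenthal and Schwartz [18] show by example that small round-off errors can destroy the ergodicity of a Markov chain. We know of no earlier escape theorem for IMDs, or of an earlier inverse relation between the noise in the data and the error of such a process.

**Balancing cells.** The volume fluctuations of random Voronoi cells are classical [14; 9]. Adding weights to squared distances until the cells have prescribed masses is semi-discrete optimal transport [4], which can be solved by stochastic approximation [13]. Herding [20] similarly enforces moment constraints through a vector of accumulated discrepancies. We borrow these viewpoints: the transverse coordinate of an IMD acts as such a vector of weights.

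## 3 Preliminaries: IMDs on a point cloud

**Notation.** "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Positive constants $c,C$ do not depend on $N$. We write $\omega_d$ for the volume of the unit $d$-ball, $\|\cdot\|_1$ for the trace norm of an operator, and $\ell=N^{-1/d}$.

**Embedded manifold.** Let $\mathcal M$ be a smooth, compact, connected $d$-dimensional submanifold without boundary of a real separable Hilbert space $\mathbb H$, with $d\ge1$. At $y\in\mathcal M$, let $P_y,Q_y$ be the tangent and normal projections, $\mathrm{II}$ the second fundamental form, and $H=\operatorname{tr}\mathrm{II}$. The shape operator of a normal vector $\nu$ is defined by $\langle S_\nu u,u\rangle=\langle\mathrm{II}(u,u),\nu\rangle$.

The reach $r_0>0$ is the largest constant such that [10]
$$|Q_y(y'-y)|\le |y'-y|^2/(2r_0)\qquad(y,y'\in\mathcal M).\tag{1}$$
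Thus, for $x=y+\nu$ with $\nu$ normal at $y$,
$$\big||x-y'|^2-|\nu|^2-|y'-y|^2\big|\le(|\nu|/r_0)\,|y'-y|^2.\tag{2}$$
The nearest-point projection $\Pi$ is Lipschitz within distance $3r_0/4$ of $\mathcal M$. We put $\mathcal T=\{x:\operatorname{dist}(x,\mathcal M)\le r_0/2\}$.

**Graph.** The *samples* $x_1,\dots,x_N$ are i.i.d. with a smooth positive density $q$ on $\mathcal M$. The *data* $\tilde x_i\in\mathbb H$ satisfy $|\tilde x_i-x_i|\le\sigma$, and may equal the samples. For fixed $\alpha\in[0,1]$, set
$$W_{ij}=\mathbf 1\{|\tilde x_i-\tilde x_j|\le\epsilon\},\qquad \deg_i=\sum_jW_{ij},\qquad R_{ij}=\frac{W_{ij}\deg_j^{-\alpha}}{\sum_lW_{il}\deg_l^{-\alpha}}.$$
The operator of [15] is $\widehat{\mathcal L}_N=(R-I)/\tau$, where $\tau=\epsilon^2/(d+2)$. It estimates
$$\mathcal L=\tfrac12\Delta_{\mathcal M}+\langle\beta,\nabla_{\mathcal M}\rangle,\qquad\beta=(1-\alpha)\nabla_{\mathcal M}\log q.$$
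The invariant law $\mu$ of $\mathcal L$ has density $\varrho\propto q^{2-2\alpha}$.

**The IMD.** The drift and carré du champ at node $i$ are
$$b_i=\frac1\tau\sum_jR_{ij}(\tilde x_j-\tilde x_i),\qquad A_i=\frac1\tau\sum_jR_{ij}(\tilde x_j-\tilde x_i)^{\otimes2}.\tag{3}$$
Fix $k\ge1$, and let $w_i(x)$ be any measurable probability weights supported on the $k$ data points nearest to $x$. Put $b=\sum_iw_ib_i$ and $A=\sum_iw_iA_i$. By the IMD we mean the process simulated in [15],
$$\mathbf X_{n+1}=\mathbf X_n+h\,b(\mathbf X_n)+\sqrt h\,A^{1/2}(\mathbf X_n)\xi_n,\tag{4}$$
where the $\xi_n$ are independent standard Gaussians on the span of the data.

**Assumption 1.** *For some fixed $a>0$,*
$$(\log N/N)^{1/(d+2)}\le\epsilon\le N^{-a},\qquad0<h\le\epsilon^2,\qquad\sigma\le N^{-2/d}.$$

## 4 Escape in high dimension

### 4.1 A balance law

**Proposition 1.** *Suppose the graph is connected and the data are affinely independent. If $\pi$ is an invariant law of (4), then $\bar w_i=\int w_i\,d\pi$ is the stationary distribution of $R$.*

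*Proof.* Two real random variables with the same law and an integrable difference have mean difference zero, by truncation and dominated convergence. Applying this to the coordinates of $\mathbf X_0$ and $\mathbf X_1$ gives $\int b\,d\pi=0$. Hence $c=\bar w(R-I)$ satisfies $\sum_jc_j\tilde x_j=0$ and $\sum_jc_j=0$. Affine independence gives $c=0$. ∎

### 4.2 The balance law cannot hold near the manifold

Some groups of $k$ samples are surrounded by empty regions of volume about $\log N/N$. While the IMD is in $\mathcal T$, it consults these groups about $\log N$ times more often than the balance law permits. The next theorem makes this precise without assuming that an invariant law exists. Let
$$s_N=\min\Big\{\Big|\sum_ic_i\tilde x_i\Big|:\ \sum_ic_i=0,\ \sum_ic_i^2=1\Big\},$$
which is positive exactly when the data are affinely independent.

**Theorem 1.** *Under Assumption 1, the following hold w.h.p., simultaneously for all choices of data and weights.*

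1. *For every fixed $T$, the IMD started at a data point satisfies $\max_{nh\le T}\operatorname{dist}(\mathbf X_n,\mathcal M)\to0$ in probability.*
2. *If $s_N>0$ and $nh\ge N^3+N^{5/2}/s_N$, then from every starting point*
$$\frac1n\sum_{l<n}\mathbb P(\mathbf X_l\in\mathcal T)\le\frac C{\log N}.\tag{5}$$
*In particular, every invariant law gives $\mathcal T$ mass at most $C/\log N$.*

The proof is in Appendix B. There is no lower bound on $h$, so refining the time step does not help. We give two examples.

**Noiseless data.** Consider the closed curve $t\mapsto(2^{-j}e^{\mathrm ijt})_{j\ge1}$, the orbit of an analytic periodic signal under translation. Distinct points on it are affinely independent by the Vandermonde determinant, so (5) holds for exact samples. Truncation to $N$ modes moves the points by less than $N^{-2}$ and preserves independence. This gives noiseless examples in $\mathbb R^{2N}$.

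**Arbitrarily small noise.** Let $\mathcal M\subset\mathbb R^{D_0}\subset\mathbb R^D$ with $D\ge D_0+2N$. Take $\tilde x_i=x_i+\sigma g_i/(2\sqrt D)$, with standard Gaussian $g_i$ and $0<\sigma\le N^{-2/d}$. Project onto the last $D-D_0$ coordinates and apply the least singular value bound for Gaussian matrices [8]. This gives $s_N\ge c\sigma$ w.h.p., so (5) holds from time $N^3/\sigma$ onwards.

## 5 An inverse law in fixed dimension

We now keep the ambient dimension fixed and add $m\ge1$ coordinates that contain only noise.

**Assumption 2.** *We have $d\ge2$, $k=1$ and $\mathcal M\subset\mathbb R^D$, and $S_\nu\ne0$ for every nonzero normal vector $\nu\in\mathbb R^D$. The data are $\tilde x_i=(x_i,\delta g_i)\in\mathbb R^{D+m}$, where $m$ is fixed and the $g_i\sim\mathcal N(0,I_m)$ are independent of each other and of the samples. Finally,*
$$Nh^{(d+4)/2}\ge N^a,\qquad N^{-1/a}\le\delta\le N^{-1/2-1/d-a}.$$

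The curvature condition holds for spheres and for the torus of revolution used in [15]. For small $a$, the parameter conditions include $h=\epsilon^2$ at the pointwise optimal bandwidth $\epsilon=N^{-1/(d+6)}$ of [19].

Let $v_d>0$ be the variance of the volume of the typical cell in a unit-intensity Poisson–Voronoi tessellation of $\mathbb R^d$. With $\Gamma$ denoting Euler's function, define
$$\kappa(y)=\frac d2\,\Gamma\Big(2-\frac2d\Big)\big(\omega_dq(y)\big)^{2/d},\qquad\bar\kappa=\int\kappa\,d\mu,\qquad\varsigma^2=v_d\int_{\mathcal M}\frac{\varrho^2}q\,d\mathrm{vol}.$$
The length and time scales of escape are
$$L_N=\frac{N^{-1/2-2/d}}{2\bar\kappa\,\delta},\qquad T_N=\frac{\tau N^{-2/d}}{2\bar\kappa\,\delta^2}.\tag{6}$$

**Theorem 2.** *Under Assumptions 1 and 2, start the IMD at $\tilde x_1$ and write $\mathbf X_n=(X_n,Z_n)\in\mathbb R^D\times\mathbb R^m$. There are vectors $\zeta_N$, determined by the data, such that $\zeta_N\Rightarrow\mathcal N(0,\varsigma^2I_m)$ and, for every fixed $K$,*
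$$\max_{nh\le N^K}\left|\frac{Z_n}{L_N}-\big(1-e^{-nh/T_N}\big)\zeta_N\right|\longrightarrow0\quad\text{in probability}.\tag{7}$$
*Moreover, w.h.p. $\operatorname{dist}(X_n,\mathcal M)\le\epsilon\log^3N$ throughout this interval. The law of $\Pi X_n$ converges to $\mu$ in total variation, uniformly over $\log^3N\le nh\le N^K$.*

The proof is in Appendix C. At times much larger than $T_N$, the process samples the intended law on the translated manifold $\mathcal M\times\{L_N\zeta_N\}$. An evaluation that first projects onto $\mathcal M$ cannot see this error. Table 1 lists the consequences of (7) within the range of Assumption 2.

| Noise level | Distance from the data for $T_N\ll nh\le N^K$ |
|---|---|
| $\delta\gg N^{-1/2-2/d}$ | tends to $0$ |
| $\delta=\theta N^{-1/2-2/d}$ | tends in law to the norm of $\mathcal N\big(0,\varsigma^2I_m/(2\bar\kappa\theta)^2\big)$ |
| $\delta\ll N^{-1/2-2/d}$ | tends to $\infty$ |

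Table 1: The threshold for escape.

**Mechanism.** The following heuristic explains (6). At height $z$, the nearest data point essentially minimizes $|x-x_i|^2/\ell^2-\langle u,g_i\rangle$, where $u=2\delta z/\ell^2$. At $u=0$, the unequal cell sizes give $Z$ an average drift $(\delta/\tau)N^{-1/2}\zeta_N$. Changing $u$ moves the cell walls and adds a drift $-(\delta/\tau)\bar\kappa u$. The two cancel at $z=L_N\zeta_N$. The thinner the data, the farther the process must travel to move the walls by the required amount.

**Example.** For uniform samples on the unit sphere $\mathbb S^2$, we have $\bar\kappa=1/4$ and $\varsigma^2=v_2\approx0.280$ [14]. With one noisy coordinate, the limiting height has standard deviation approximately $1.06\,N^{-3/2}/\delta$. It is approached on the time scale $\epsilon^2/(2N\delta^2)$.

**The operator does not detect escape.** If $\delta\le N^{-2}$, then w.h.p. $\widehat{\mathcal L}_N$ is the same matrix as for $\delta=0$ (Appendix C.5). For $\delta=0$ we have $Z_n\equiv0$, while for positive $\delta$ in this range Theorem 2 gives a diverging distance. No condition on $\widehat{\mathcal L}_N$ alone can separate the two cases.

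## 6 Conclusion and Outlook

An IMD resolves the disagreement between graph weights and Voronoi volumes by moving away from thin data. Affine independence forces this for every nearest-neighbour weighting and every admissible step size. A single noisy coordinate forces it below a sharp threshold.

The escape times we obtain are long, and short or retracted simulations fall outside these conclusions. We also do not claim escape for exact samples from a fixed manifold in a fixed finite dimension. The inverse law remains open for curves, where the constant $\kappa$ diverges, for $k>1$, and for $m$ growing with $N$.

## References

[1] D. Ageev and Y. Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573, 2026.

[2] L. Ambrosio and H. M. Soner. Level set approach to mean curvature flow in arbitrary codimension. *J. Differential Geom.* 43, 1996.

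[3] J. Armstrong and T. King. Curved schemes for SDEs on manifolds. arXiv:2009.10113, 2020.

[4] F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20, 1998.

[5] N. Berline, E. Getzler and M. Vergne. *Heat Kernels and Dirac Operators*. Springer, 1992.

[6] X. Cheng and N. Wu. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383, 2026.

[7] R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.

[8] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

[9] L. Devroye, L. Györfi, G. Lugosi and H. Walk. On the measure of Voronoi cells. *J. Appl. Probab.* 54, 2017.

[10] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.

[11] A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

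[12] N. García Trillos, M. Gerlach, M. Hein and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20, 2020.

[13] A. Genevay, M. Cuturi, G. Peyré and F. Bach. Stochastic optimization for large-scale optimal transport. *NeurIPS*, 2016.

[14] E. Gilbert. Random subdivisions of space into crystals. *Ann. Math. Statist.* 33, 1962.

[15] V. Kawasaki-Borruat, C. Grotehans, P. Vandergheynst and A. Gosztolai. Diffusion processes on implicit manifolds. arXiv:2604.07213, 2026.

[16] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[17] R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.

[18] G. Roberts, J. Rosenthal and P. Schwartz. Convergence properties of perturbed Markov chains. *J. Appl. Probab.* 35, 1998.

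[19] A. Singer. From graph to manifold Laplacian: the convergence rate. *Appl. Comput. Harmon. Anal.* 21, 2006.

[20] M. Welling. Herding dynamical weights to learn. *ICML*, 2009.

## A Estimates on the graph coefficients

We use the standard local moment calculation [7; 19]. Put
$$\bar\ell=(N^{-1}\log^2N)^{1/d}=o(\epsilon),\qquad e=\epsilon^2+\sqrt{\frac{\log N}{N\epsilon^d}}+\frac\sigma\epsilon=O(\epsilon).$$
Define $b_i^\circ,A_i^\circ$ by (3), with the same $R$ but with increments $x_j-x_i$. Then
$$|b_i-b_i^\circ|\le C\sigma/\epsilon^2=o(1),\qquad\|A_i-A_i^\circ\|_1\le C\sigma/\epsilon\le C\epsilon.\tag{8}$$

**Lemma 1.** *Under Assumption 1, the following hold w.h.p. for all choices of data.*

*(a) Every ball of radius $\bar\ell$ centred on $\mathcal M$ contains between $c\log^2N$ and $C\log^2N$ samples. If $\operatorname{dist}(x,\mathcal M)\le3r_0/4$, and $|x-x_i|^2$ exceeds the $k$-th smallest such value by at most $O(\ell^2)$, then $|x_i-\Pi x|\le C\bar\ell$.*

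*(b) On edges, $R_{ij}=(1+O(\epsilon))/(N\omega_d\epsilon^dq(x_i))$.*

*(c) If $y\in\mathcal M$ and $|y-x_i|\le\epsilon$, then*
$$P_yb_i^\circ=\beta(y)+O(e/\epsilon),\qquad Q_yb_i^\circ=\tfrac12H(y)+O(\epsilon),$$
$$\|A_i^\circ-P_y\|_1\le C\epsilon,\qquad\operatorname{tr}(Q_yA_i^\circ)\le C\epsilon^2.$$

*(d) Under the curvature condition of Assumption 2, $A_i^\circ\ge c\epsilon^2I_D$.*

*Proof.* Chernoff bounds on a net give the counts in (a), and (2) gives the rest of (a).

A perturbation only changes edges whose lengths are within $2\sigma$ of $\epsilon$. There are $O(N\epsilon^{d-1}\sigma+\log N)=O(eN\epsilon^d)$ of these at each node. Bernstein's inequality therefore gives $\deg_i=N\omega_d\epsilon^dq(x_i)(1+O(e))$, which implies (b).

Put $z_j=P_{x_i}(x_j-x_i)$. In these coordinates the volume element is $1+O(\epsilon^2)$, and the boundary of the $\epsilon$-neighbourhood lies at radius $\epsilon(1+O(\epsilon^2))$. Apply Bernstein's inequality conditionally on $x_i$, with weights $q(x_j)^{-\alpha}$. Up to $O(e)$, the moments of order at most four of $z_j/\epsilon$ under $R_{i\cdot}$ are those of the density $(1+\epsilon\langle\beta,z\rangle)/\omega_d$ on the unit ball. Substituting
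$$x_j-x_i=z_j+\tfrac12\mathrm{II}(z_j,z_j)+O(\epsilon^3)$$
proves the first three estimates of (c) at $x_i$. Smoothness transfers them to $y$. The last estimate follows from (1).

The same substitution gives $\|Q_{x_i}A_i^\circ P_{x_i}\|=O(\epsilon^2)$. For a unit normal $\nu$, it gives $\langle\nu,A_i^\circ\nu\rangle\ge c\epsilon^2\operatorname{tr}S_\nu^2-O(\epsilon^3)$. Compactness and a Schur complement prove (d). ∎

## B Proof of Theorem 1

By Lemma 1 and (8), $|b|\le C$ and $\operatorname{tr}A\le C$ everywhere. For $x\in\mathcal T$ and arbitrary $x'$, we also have
$$\|A(x)-P_{\Pi x}\|_1\le C\epsilon,\qquad\|A(x')-A(x)\|_1\le C(\epsilon+|x'-x|).\tag{9}$$
The second bound uses the Lipschitz continuity of $\Pi$ when $|x'-x|\le r_0/4$, and the trace bound otherwise.

### B.1 Fixed time intervals

Let $\Delta$ be a step from $x=y+\nu\in\mathcal T$, where $y=\Pi x$, and put $u=P_y\Delta$. Then $x+\Delta-\exp_yu=\nu+E$, with
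$$E=Q_y\Delta-\tfrac12\mathrm{II}(u,u)+O(|u|^3).$$
Lemma 1 and (8) give $|\mathbb EE|+\mathbb E|E|^2=o(h)$, uniformly in $x$. Thus the squared distance to $\mathcal M$ increases by at most $o(h)$ in conditional expectation at each step inside $\mathcal T$. The maximal inequality for the process stopped on leaving $\mathcal T$ proves part 1.

### B.2 Isolated clusters

Let $r=(c_1\log N/N)^{1/d}$, with $c_1\le1$ small. Let $s=jh$ be the least positive multiple of $h$ satisfying $\sqrt s\ge r\epsilon^{-1/(d+3)}$. Since $r\le\epsilon^{1+2/d}$,
$$s\le2\epsilon^2,\qquad(\sqrt s/r)^d\ge N^{a/4}.$$

Call $z\in\mathcal M$ *isolating* if $B(z,r)$ contains exactly $k$ samples and $B(z,20r)$ contains no others. Fix a maximal $\sqrt s$-separated subset of $\mathcal M$. Within distance $\sqrt s$ of each of its points, choose $cN^{a/4}$ centres whose balls of radius $20r$ are disjoint.

For a Poisson sample of intensity $Nq$, these centres are isolating independently. Each is isolating with probability at least $e^{-CNr^d}\ge N^{-a/8}$, provided $c_1$ is small. The probability that some net point has no isolating centre is therefore at most $CNe^{-cN^{a/8}}$. Conditioning on exactly $N$ samples costs a factor $O(\sqrt N)$.

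Thus w.h.p. we can select one isolating centre for every net point. Let $J$ index the union of the selected clusters, and put $w_J=\sum_{i\in J}w_i$. Each ball of radius $2\epsilon$ contains at most $C(\epsilon/\sqrt s)^d$ samples from $J$. By Lemma 1(b),
$$\max_i(R\mathbf 1_J)_i\le\eta:=C/(Ns^{d/2}).\tag{10}$$

**Lemma 2.** *For every $x\in\mathcal T$,*
$$\mathbb E_xw_J(\mathbf X_j)\ge p:=c\log N/(Ns^{d/2}).$$

*Proof.* Choose a selected centre $z$ with $|z-\Pi x|\le2\sqrt s$. We first show that
$$|P_z(x'-z)|\le2r,\quad|x'-z|\le3r_0/4\quad\Longrightarrow\quad w_J(x')=1.\tag{11}$$
For $y\in\mathcal M$ and $\rho=|y-z|$, inequality (1) gives
$$\tfrac14\rho^2-4r\rho\le|x'-y|^2-|x'-z|^2\le\tfrac74\rho^2+4r\rho.$$
The middle expression is less than $6r^2$ for $\rho\le r$, and at least $20r^2$ for $\rho\ge20r$. Passing from samples to data changes squared distances by $O(\sigma)=o(r^2)$. This proves (11).

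Now freeze the coefficients and set
$$\bar X=x+s\,b(x)+\sqrt h\,A^{1/2}(x)\sum_{l<j}\xi_l.$$
By (9), $P_z(\bar X-z)$ is a $d$-dimensional Gaussian with mean $O(\sqrt s)$ and covariance $s(I+o(1))$. Its norm is at most $r$ with probability at least $c(r/\sqrt s)^d$. Since $\operatorname{tr}A\le C$ and $s\le2N^{-2a}$, the probability that $|\bar X-x|>r_0/8$ is smaller than every power of $1/N$.

If $j=1$, then $\mathbf X_j=\bar X$ and (11) finishes the proof. Otherwise $s\le2r^2\epsilon^{-2/(d+3)}$. The Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_{\rm HS}^2\le\|A-B\|_1$ [17], together with (9), gives
$$\mathbb E|\mathbf X_j-\bar X|^2\le Cs^2+Cs(\epsilon+\sqrt s)\le Cs\epsilon.$$
Hence
$$\mathbb P(|\mathbf X_j-\bar X|>r)\le C\epsilon^{(d+1)/(d+3)}=o\big((r/\sqrt s)^d\big),$$
and (11) applies again. ∎

### B.3 Counting visits

By the strong Markov property we may assume $\mathbf X_0\in\mathcal T$. On combinations with $\sum_ic_i=0$, the functional $\sum_ic_i\tilde x_i\mapsto-\sum_{i\in J}c_i$ has norm at most $\sqrt N/s_N$. So there is a vector $v$ with
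$$|v|\le\sqrt N/s_N,\qquad\langle v,\tilde x_i\rangle=\text{const}-\mathbf 1_J(i).$$
By (3) and (10), $\tau\langle v,b\rangle\ge w_J-\eta$ and $\langle v,Av\rangle\le1/\tau$ everywhere. Put $T=nh$. For all $n'\le n$,
$$\tau\langle v,\mathbf X_{n'}-\mathbf X_0\rangle\ge h\sum_{l<n'}w_J(\mathbf X_l)-T\eta+M_{n'},\tag{12}$$
where $M$ is a martingale with $\mathbb E\max|M|\le2\sqrt{\tau T}$.

Let $O$ count the times $l<n$ at which $\mathbf X_l\in\mathcal T$, and let $n'$ be the last of them. The left side of (12) is then at most $C|v|$. At least $O-j-1$ of the counted times satisfy $l+j<n'$. By Lemma 2,
$$\sum_{l<n'}w_J(\mathbf X_l)\ge p(O-j-1)-\max|M'|,$$
where $M'$ denotes the partial sums of $w_J(\mathbf X_{l+j})-\mathbb E[w_J(\mathbf X_{l+j})\mid\mathcal F_l]$. Splitting into residue classes modulo $j$ and applying Doob's inequality gives $\mathbb E\max|M'|\le4\sqrt{nj}$.

The two displayed inequalities hold pathwise, so $n'$ need not be a stopping time. Taking expectations and using $1/p\le N$ yields
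$$\frac{\mathbb EO}n\le\frac\eta p+\frac{2s}T+CN\Big(\frac{|v|}T+\frac1{\sqrt T}\Big).$$
The first term is $O(1/\log N)$. The others are $O(N^{-1/2})$, since $T\ge N^3+N^2|v|$. This proves (5), and integrating against an invariant law proves the last assertion. ∎

## C Proof of Theorem 2

*Proof outline.* We first control the motion along $\mathcal M$. We then compute the response of the cells to a change in height, and the drift at height zero. Finally we average both along the trajectory.

### C.1 Preliminaries

The notation $\tilde O$ hides powers of $\log N$. A quantity is *negligible* if it is $O(N^{-B})$ for every $B$. There are polynomially many time steps, so we may discard events of negligible probability at every step. In this appendix $\mathcal T\subset\mathbb R^D$. A point is *close* if its distance from $\mathcal M$ is $\tilde O(\epsilon)$, and statements about close points hold for any fixed power of the logarithm.

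We work on the event $\max_i|g_i|\le\log N$ and take $\sigma=\delta\log N$. Set
$$n_h=Nh^{d/2},\qquad n_0=\lceil h^{-1}\log^2N\rceil,\qquad\lambda=\frac{2\delta^2h}{\tau\ell^2}=\frac h{\bar\kappa T_N}.$$
The assumptions imply $h\ge N^{-1/3}$, $e=O(\epsilon^2)$, and
$$n_h\ge N^{4/(d+4)}\ge N^{1/d+c},\qquad n_0n_h^{-1/2}\le N^{-c},\qquad\lambda\le C\frac{\delta^2}{\ell^2}\le CN^{-1-2a}.\tag{13}$$

Call $\mathcal N(x+hb,hA)$ *admissible at* $x\in\mathcal T$ if, with $y=\Pi x$,
$$|b-\beta(y)-\tfrac12H(y)|+\|A-P_y\|\le C\epsilon,\qquad\operatorname{tr}(Q_yA)\le C\epsilon^2,\qquad A\ge c\epsilon^2I_D.$$
An adapted process is *admissible* if the conditional law of each step from $\mathcal T$ is admissible. We write $Y_n=\Pi X_n$.

Define the scores
$$s_i(x,u)=|x-x_i|^2/\ell^2-\langle u,g_i\rangle.$$
Let $I(x,u)$ be their minimizer, and let $\operatorname{gap}(x,u)$ be the difference between the two smallest scores. With $U_n=2\delta Z_n/\ell^2$, the IMD uses the index $I_n$ that minimizes
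$$s_i(X_n,U_n)+\delta^2|g_i|^2/\ell^2.$$

In this selection rule we replace $U_n$ by its projection $\bar U_n$ onto the ball of radius $N^{-1/2}\log N$. We will show that w.h.p. the projection never acts. By Lemma 1, the resulting process $X$ is admissible. So is the IMD built from the noiseless samples. We denote its graph matrix by $R^0$ and its transition operator by $\mathcal K$.

### C.2 Motion along the manifold

Let $p_t(y,z)$ be the heat kernel of $\mathcal L$ with respect to volume. We use the following standard facts [5; 11]. For $t\le1$ and $j\le2$,
$$|\nabla_y^jp_t(y,z)|\le Ct^{-(d+j)/2}e^{-c|y-z|^2/t}.$$
These derivatives are bounded for $t\ge1$, and $p_t(y,\cdot)\to\varrho$ uniformly at an exponential rate. Near the diagonal, for every $B$,
$$p_t(y,z)=(2\pi t)^{-d/2}e^{-d_{\mathcal M}(y,z)^2/2t}\big(1+O(|y-z|+t)\big)+O(t^B).$$

**Lemma 3.** *Start an admissible process at a close point. Outside an event of negligible probability, its distance from $\mathcal M$ increases by at most $\epsilon\log^2N$ during any polynomial number of steps. The law of $Y_{n_0}$ is $(1+\tilde O(\epsilon))\mu$ plus a signed measure of negligible total variation.*

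*Proof.* **Distance.** Let $\rho=\operatorname{dist}(\cdot,\mathcal M)$. At $x=y+\nu\in\mathcal T$, the function $\rho^2/2$ has gradient $\nu$ and Hessian $Q_y-S_\nu(I-S_\nu)^{-1}P_y$ [2]. The third and fourth moment tensors of a step $\Delta$ are $O(h^2)$. Taylor's formula and $\langle H,\nu\rangle=\operatorname{tr}S_\nu$ give
$$\mathbb E\rho^2(x+\Delta)-\rho^2(x)=-h\operatorname{tr}\big(S_\nu^2(I-S_\nu)^{-1}\big)+O\big(h\epsilon|\nu|+h\epsilon^2\big).$$
By the curvature condition and Jensen's inequality, $\rho$ has drift at most $-ch\epsilon$ when $\rho\ge C\epsilon$.

We also have
$$|\rho(x+\Delta)-\rho(x)|\le|Q_y\Delta|+C|\Delta|^2.$$
For the upper bound, compare with $\exp_y(P_y\Delta)$. For the lower bound, use the open ball of radius $r_0$ centred at $y+r_0\nu/|\nu|$, which misses $\mathcal M$ by (1). The increments of $\rho$ are therefore subexponential at scale $\epsilon\sqrt h$.

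For small $c'$, the function $e^{c'\rho/\epsilon}$ consequently has nonpositive drift on $\mathcal T\cap\{\rho\ge C\epsilon\}$, and bounded drift on the rest of $\mathcal T$. Optional stopping proves the first claim.

**One step.** Write the centred Gaussian step as $t+Gt+t^\perp$. Here $t$ is its tangent part, $G=Q_yAP_y(P_yAP_y)^{-1}=O(\epsilon)$, and $t^\perp$ is normal and independent of $t$. Discarding negligible mass, restrict to
$$|t|\le\sqrt h\log N,\qquad|t^\perp|\le\epsilon\sqrt h\log N.\tag{14}$$
For fixed $t^\perp$, the map
$$t\mapsto P_y\big(\Pi(x+hb+t+Gt+t^\perp)-y\big)$$
has value $O(h)$ at zero and derivative $I+\tilde O(\epsilon)$. By a change of variables, the projected endpoint $Y'$ has law
$$(1+\tilde O(\epsilon))\,p_h(y,\cdot)+\text{negligible}.\tag{15}$$

Taylor expansion of $\Pi$ also gives $\mathbb E(Y'-y)=h(\beta+H/2)+\tilde O(h\epsilon)$, which matches the mean under $p_h$ to that accuracy. Now subtract from a smooth function $f$ its affine Taylor polynomial at $y$. The expectations of $f$ under the two laws then differ by at most
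$$\tilde O(\epsilon h)\sup_{|y'-y|\le2\sqrt h\log N}\big(|\nabla f|+|\nabla^2f|\big)(y'),\tag{16}$$
plus a negligible multiple of $\|f\|_{C^2}$.

**Iteration.** For $n\le n_0$, put
$$\psi_n(z)=\mathbb Ep_h(Y_n,z),\qquad B_n=\max_{j\le n}\|\psi_j\|_\infty\big((j+1)h\wedge1\big)^{d/2}.$$
Telescoping, with $t_j=(n-j)h$, gives
$$\psi_n(z)-p_{(n+1)h}(Y_0,z)=\sum_{j<n}\mathbb E\big[p_{t_j}(Y_{j+1},z)-p_{t_j+h}(Y_j,z)\big].$$
Write $t=t_j\wedge1$. By (16), up to a negligible error the $j$-th term is bounded by
$$\tilde O(\epsilon h)\,t^{-1-d/2}\,\mathbb P\big(|Y_j-z|\le3\sqrt t\log N\big).$$
For $j\le n/2$, bound the probability by one. For $j>n/2$, (15) bounds it by $\tilde O(t^{d/2})\|\psi_{j-1}\|_\infty$. Since $\sum_jh/(t_j\wedge1)=\tilde O(1)$, we obtain
$$\|\psi_n-p_{(n+1)h}(Y_0,\cdot)\|_\infty\le\tilde O(\epsilon)(1+B_{n-1})\big((n+1)h\wedge1\big)^{-d/2}.$$
Induction gives $B_n\le C$, and hence $\psi_{n_0-1}=\varrho+\tilde O(\epsilon)$. One more application of (15) completes the proof. ∎

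### C.3 Response of the cells

**Lemma 4.** *W.h.p., the following hold for all Gaussians $\gamma$ admissible at a close point $x$, all $|u|\le N^{-1/2}\log N$, and all $N^{-2}\le t\le1$:*
$$\gamma\{\operatorname{gap}(\cdot,u)\le t\}=\tilde O(t),\tag{17}$$
$$\int\big(g_{I(x',u)}-g_{I(x',0)}\big)\,\gamma(dx')=\kappa(\Pi x)u+o(|u|)+O(N^{-1/2-c}).\tag{18}$$

*Proof.* **Slabs.** After the restriction (14), $\gamma$ is a mixture of measures on affine $d$-planes, each with density at most $Ch^{-d/2}$. These planes are almost tangent to $\mathcal M$, and $\Pi$ is bi-Lipschitz on their relevant parts.

Partition $\mathcal M$ into boxes of diameter comparable to $\bar\ell$ and volume comparable to $\bar\ell^d$. The projection of $\gamma$ meets $\tilde O(n_h)$ boxes. Let $B^+$ be the $C\bar\ell$-neighbourhood of a box $B$. If $B$ contains a sample and $\Pi x'\in B$, then every score within one of the minimum comes from $B^+$, by (2).

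For samples in $B^+$, the affine function $s_i-s_j$ has slope at least $|x_i-x_j|/\ell^2$ along each plane. Hence, for any interval $E$ of length $t$,
$$\gamma\{\Pi x'\in B,\ s_i-s_j\in E\}\le\frac{Ch^{-d/2}\bar\ell^{d-1}t\ell^2}{|x_i-x_j|}=\tilde O\Big(\frac t{n_h}\Big)\frac\ell{|x_i-x_j|}.\tag{19}$$

Let $\Xi_B$ be the sum of $\ell/|x_i-x_j|$ over distinct samples in $B^+$. Let $F_B$ be the contribution of $\{\Pi x'\in B\}$ to the integral in (18), with minimizers taken within $B^+$. Set $F_B=0$ if $B$ is empty or some mark $g_i$ in $B^+$ exceeds $\log N$ in norm. A change of minimizer requires $|s_i(x',0)-s_j(x',0)|\le2|u|\log N$ for some pair. Thus (19) gives
$$|F_B|\le\tilde O(|u|/n_h)\,\Xi_B.$$

**Concentration.** Take a Poisson sample of intensity $Nq$, and fix $\gamma$ and $u$. Since $d>3/2$, the function $|z|^{-3/2}$ is locally integrable, and $\mathbb E\Xi_B^{3/2}=\tilde O(1)$.

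Set both $F_B$ and $\Xi_B$ to zero when $\Xi_B>N^{1/d}\log^6N$. By the moment bound, this changes $\sum_B\mathbb EF_B$ by $\tilde O(|u|N^{-1/(2d)})$. The boxes split into boundedly many families within which the variables are independent. Bernstein's inequality and (13) show that, outside an event of negligible probability,
$$\sum_B\Xi_B=\tilde O(n_h),\qquad\Big|\sum_B(F_B-\mathbb EF_B)\Big|=\tilde O\Big(|u|\sqrt{N^{1/d}/n_h}\Big).\tag{20}$$

These estimates survive conditioning on $N$ samples and a union bound over polynomial nets. For $N$ samples the truncation is w.h.p. inactive everywhere, because all separations exceed $N^{-2/d}/\log N$ and every $B^+$ contains $O(\log^2N)$ samples.

Equations (19) and (20) prove (17). They also give uniform concentration in (18). Indeed, $A\ge c\epsilon^2I$ provides polynomial nets for $\gamma$ in total variation, and (17) controls the effect of replacing $u$ by a net point.

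**The mean.** Fix a close point $x'$. In the Poisson model, the values
$$\big(|x'-x_i|^2-\operatorname{dist}(x',\mathcal M)^2\big)/\ell^2$$
form a Poisson process. Deleting values above $\log^2N$ changes the minimizer with negligible probability. In Morse coordinates around $\Pi x'$, the cumulative intensity $\Lambda$ of the remaining values satisfies
$$\Lambda'(s)=(1+o(1))\tfrac d2\,\omega_dq(\Pi x')s^{d/2-1}\qquad(0<s<\log^2N).$$

For $u\ne0$, the values shifted by $-\langle u,g_i\rangle$ have cumulative intensity $\Lambda_u(t)=\mathbb E\Lambda(t+\langle u,g\rangle)$. The Mecke formula [16] and Gaussian integration by parts give
$$\mathbb Eg_{I(x',u)}=\int\Lambda'(s)\,\mathbb E\big[g\,e^{-\Lambda_u(s-\langle u,g\rangle)}\big]ds=u\int\Lambda_u'(t)^2e^{-\Lambda_u(t)}dt.$$
For $d\ge2$ the intensities are locally bounded. By dominated convergence and the substitution $v=\omega_dq\,t^{d/2}$, the last integral equals
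$$\tfrac d2(\omega_dq)^{2/d}\int_0^\infty v^{1-2/d}e^{-v}dv+o(1)=\kappa(\Pi x')+o(1),$$
uniformly in $x'$ and $u$. Finally $\mathbb Eg_{I(x',0)}=0$. Integrating against $\gamma$ proves (18). ∎

### C.4 The drift at height zero

Let $\mathcal V_i=\{y\in\mathcal M:I(y,0)=i\}$ be the Voronoi cells, and define
$$p_i^*=\mu(\mathcal V_i),\qquad\phi(x)=(R^0g-g)_{I(x,0)},\qquad\zeta_N=\sqrt N\sum_ip_i^*(R^0g-g)_i.$$

**Lemma 5.** *We have $\zeta_N\Rightarrow\mathcal N(0,\varsigma^2I_m)$. W.h.p., $\max_i|(R^0g)_i|\le N^{-c}$ and, uniformly over close points,*
$$\mathcal K\phi=\tilde O(n_h^{-1/2}),\qquad\mathcal K^{n_0}\phi=N^{-1/2}\zeta_N+O(N^{-1/2-c}).\tag{21}$$

*Proof.* Given the samples, $\zeta_N$ is a centred Gaussian with covariance $N|p^*R^0-p^*|_2^2\,I_m$. The cells have diameter $O(\bar\ell)=o(\epsilon)$. Lemma 1(b) therefore gives, uniformly in $i$,
$$N(p^*R^0)_i=(1+o(1))\frac\varrho q(x_i),\qquad Np_i^*=(1+o(1))\frac\varrho q(x_i)\,N\!\int_{\mathcal V_i}q.$$

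Rescale around $x_i$ by $(Nq(x_i))^{1/d}$. The other samples converge locally to a unit Poisson process, and the limits around $x_1$ and $x_2$ are independent. A rescaled cell of radius exceeding $t$ forces one of boundedly many balls of radius $ct$ to be empty, which has probability at most $Ce^{-ct^d}$. Thus $N\int_{\mathcal V_i}q$ converges with all moments to the typical cell volume, whose mean is one. The same holds jointly for $i=1,2$, with independent limits. Computing the first two moments of the sum gives $N|p^*R^0-p^*|_2^2\to\varsigma^2$ in probability.

For (21), let $p^{x,j}$ be the law of $I(X_j,0)$ for the noiseless chain started at $x$. This law is independent of $g$. By (15) and Lemma 1(a), $|p^{x,1}|_\infty=\tilde O(1/n_h)$. By Lemma 3, both $p^{x,n_0}$ and $p^*$ have entries $\tilde O(1/N)$.

For close $x'$, inequality (2) shows that $I(x',0)\ne I(\Pi x',0)$ forces $\operatorname{gap}(x',0)=\tilde O(\epsilon)$. Lemma 3 and (17) therefore give $|p^{x,n_0}-p^*|_1=\tilde O(\epsilon)$. Consequently
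$$|p^{x,1}|_2=\tilde O(n_h^{-1/2}),\qquad|p^{x,n_0}-p^*|_2=\tilde O\big(\sqrt{\epsilon/N}\big).$$

The row and column sums of $R^0$ are bounded, so its Euclidean operator norm is bounded. Gaussian tails in $g$ prove (21) for each fixed $x$, with negligible failure probability. Within an ambient Voronoi cell, $\mathcal K(x,\cdot)$ is Lipschitz in total variation with a polynomial constant. A polynomial net of the close points in each cell makes the estimates uniform. Finally, $(R^0g)_i$ has variance $O(1/(N\epsilon^d))$, which gives the remaining bound. ∎

### C.5 Averaging

The recursion for $U$ is
$$U_{n+1}-U_n=\lambda(Rg-g)_{I_n}+\xi_n',\tag{22}$$
where $\xi'_n$ is conditionally a centred Gaussian with variance $\tilde O(\lambda\delta^2/\ell^2)$.

A *window* is an interval of at most $1/\lambda$ indices below $N^K/h$. Write $[\Theta_n]=\lambda\sum_n\Theta_n$ for a sum over a window. By (13), the sum of the $\xi_n'$ over any window is $O(N^{-1/2-c})$. The following also hold on all windows, outside an event of negligible probability.

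- **(W1)** If $\Theta_n=\tilde O(1)$ is adapted, replacing it by $\mathbb E[\Theta_{n+1}\mid\mathcal F_n]$ changes $[\Theta_n]$ by $\tilde O(\sqrt\lambda)=O(N^{-1/2-c})$. This is Azuma's inequality.
- **(W2)** If $0\le\Theta_n\le1$ is adapted and $\mathbb E[\Theta_{n+j}\mid\mathcal F_n]\le\theta$, then $[\Theta_n]\le C\theta+\tilde O(\lambda j)$. This is Chernoff's bound in each residue class modulo $j$.

**Changes of graph and index.** An edge is changed by the noise only if
$$\epsilon^2-4\delta^2\log^2N\le|x_i-x_j|^2\le\epsilon^2.$$
The expected number of such pairs is $\tilde O(N^2\epsilon^{d-2}\delta^2)$, which tends to zero if $\delta\le N^{-2}$.

In general, put $c_i=\sum_j|R_{ij}-R^0_{ij}|$ and $c_i'=\min(1,c_i/\epsilon^2)$. Each changed edge contributes $O(1/(N\epsilon^d))$ to $\sum_ic_i$, including its effect on the degrees. By Markov's inequality, w.h.p.
$$\frac1N\sum_ic_i'=\tilde O(\delta^2/\epsilon^4)=O(N^{-2/3}).$$
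After $n_0$ steps, each index has conditional probability $\tilde O(1/N)$ by Lemma 3. Since $\lambda n_0=O(N^{-2/3})$, (W2) gives $[c'_{I_n}]=\tilde O(N^{-2/3})$.

Next, $I_n\ne I(X_n,0)$ forces $\operatorname{gap}(X_n,0)=\tilde O(N^{-1/2})$. By (17) and (W2), the variables
$$\theta_n=\mathbf 1\{I_n\ne I(X_n,0)\}+c'_{I_n}\qquad\text{satisfy}\qquad[\theta_n]=\tilde O(N^{-1/2}).\tag{23}$$
Using $\max_i|(R^0g)_i|\le N^{-c}$, we conclude that
$$[(Rg-g)_{I_n}]=[\phi(X_n)]-[g_{I_n}-g_{I(X_n,0)}]+O(N^{-1/2-c}).\tag{24}$$

**The first term.** The trajectory depends on $g$, so we compare it with the noiseless chain through the corrector
$$\chi=\sum_{j=1}^{n_0-1}\mathcal K^j\phi,\qquad\mathcal K\phi=\chi-\mathcal K\chi+\mathcal K^{n_0}\phi.$$
Lemmas 3 and 5, with (13), give $|\chi|\le N^{-c}$ at close points. Everywhere else, $\chi$ is polynomially bounded.

At a common index $i$, the two chains have coefficients $A$ differing by $O(c_i)$ and drifts differing by $O(c_i/\epsilon)$. By Lemma 1(d), their steps differ by $O(c_i')$ in total variation. Hence
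$$\mathbb E[\chi(X_{n+1})\mid\mathcal F_n]=\mathcal K\chi(X_n)+O(N^{-c})\theta_n+\text{negligible}.$$
Apply (W1) to $\phi$, and to $\chi$ truncated outside the close points. With (21) and (23), this gives
$$[\phi(X_n)]=[1]\,N^{-1/2}\zeta_N+O(N^{-1/2-c}).\tag{25}$$

**The second term.** By (22), $|\bar U_{n+1}-\bar U_n|=\tilde O(\delta^2/\ell^2)$. Thus $I_{n+1}\ne I(X_{n+1},\bar U_n)$ forces $\operatorname{gap}(X_{n+1},\bar U_n)\le1/N$. By (17), this has conditional probability $\tilde O(1/N)$. Equation (18) and (W1) now give
$$[g_{I_n}-g_{I(X_n,0)}]=[\kappa(Y_n)\bar U_n]+o\big([|\bar U_n|]\big)+O(N^{-1/2-c}).\tag{26}$$

**The limiting equation.** Put $V_n=\sqrt N\,U_n$ and $\bar V_n=\sqrt N\,\bar U_n$. By tightness, it suffices to work on $|\zeta_N|\le B$ for an arbitrary fixed $B$. By (22) and (24)–(26), the increment of $V$ across any window is
$$[\zeta_N-\kappa(Y_n)\bar V_n]+o\big([|\bar V_n|]\big)+O(N^{-c}).\tag{27}$$

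Lemma 3 and Azuma's inequality in residue classes modulo $n_0$ give
$$[\kappa(Y_n)-\bar\kappa]=\tilde O\big(\epsilon+\sqrt{\lambda n_0}\big)=O(N^{-c}).$$
Split a window into pieces of about $1/(\lambda\log^2N)$ steps. Since $|\bar V|\le\log N$, (27) shows that $\bar V$ varies by $O(1/\log N)$ on each piece. We may therefore replace $\kappa(Y_n)$ by $\bar\kappa$ in (27), with total error $o(1)$.

Until the projection first acts, variation of constants on any window from $n$ to $n'$ now yields
$$V_{n'}-\frac{\zeta_N}{\bar\kappa}=e^{-\bar\kappa\lambda(n'-n)}\Big(V_n-\frac{\zeta_N}{\bar\kappa}\Big)+o(1)\Big(1+\max_{n\le j\le n'}|V_j|\Big).$$
The error is uniform over windows. Each full window contracts by a fixed factor, so the errors sum geometrically. Since $V_0=o(1)$, the process $V$ remains bounded, the projection never acts, and
$$\max_{nh\le N^K}\Big|V_n-\big(1-e^{-\bar\kappa\lambda n}\big)\zeta_N/\bar\kappa\Big|=o(1).$$

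Finally, $Z_n/L_N=\bar\kappa V_n$ and $\bar\kappa\lambda n=nh/T_N$, which proves (7). The two assertions about $X_n$ follow from Lemma 3, applied from time $0$ and from time $n-n_0$ respectively. ∎
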